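\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}

\newcommand{\mb}{\mathbf}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Gm}{\mathcal{G}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}

\title{Tight Convergence Rates for\\ Proximal Sufficient Factor Broadcasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sufficient Factor Broadcasting (SFB) trains a matrix-parametrized model on machines that exchange low-rank gradient factors and never exchange parameters. Xie et al.\ bounded its squared gradient norm after $C$ iterations with staleness $s$ by $O(s\log C/\sqrt C)$. Their theorem allows no regularizer, and they left the proximal algorithm open. We analyze that algorithm for every closed convex regularizer. Its error is at most the usual bound for synchronous SGD plus a staleness term. This term is of order $(s/C)^{2/3}$ for polyhedral regularizers, $(s/C)^{4/9}$ for the group Lasso, and $(s/C)^{1/3}$ for general convex constraints and Lipschitz regularizers. We prove that each of the three exponents is the best possible for its class, whatever learning rates are used. We also give a necessary and sufficient condition on the regularizer for the machines to reach agreement under the original decreasing learning rate. When it fails, one late message can separate two machines forever.
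\end{abstract}

\section{Introduction}

Multiclass logistic regression, distance metric learning and sparse coding all learn a matrix $\W$, which can have billions of entries. Sending such a matrix across a cluster is expensive. The gradient on one sample, however, is an outer product of two vectors. Sufficient Factor Broadcasting (SFB), introduced by Xie et al.\ \cite{xie}, sends only these vectors. Every machine keeps its own copy of $\W$ and applies the updates of its peers as they arrive, at most $s$ iterations late.

Without a regularizer, each copy is the initial point plus a sum of updates, so the effect of a delay on that sum ends when the late message arrives. Theorem 1 of \cite{xie} rests on this fact. For $P$ machines, gradient variance $\sigma^2$, smoothness $L$ and bounded iterates, it states that the copies agree in the limit, that they share a stationary limit point, and that the best expected squared gradient norm in $C$ iterations is
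\begin{equation}\label{eq:old}
O\big(LP\sigma^2 s\log C/\sqrt C\big).
\end{equation}
Many of the intended applications have a regularizer or a constraint, and then each machine also applies a proximal operator to its own copy. The result now depends on when each update arrived. Since the copies are never averaged, the effects of different delays can accumulate. This proximal algorithm was implemented in \cite{xie}, and its analysis was left open. The later analyses of asynchronous proximal methods that we know do not cover it (Section~\ref{sec:related}).

In this paper, we remove the restriction to unregularized problems and determine what staleness costs. Theorem~\ref{thm:upper} bounds the error on every machine by the synchronous rate, which has no factor $s$ or $\log C$, plus the term in Table~\ref{tab}. For polyhedral regularizers, and for the constraint used in sparse coding, this is faster than \eqref{eq:old}. Theorem~\ref{thm:lower} gives matching lower bounds. In particular, no choice of learning rates extends \eqref{eq:old} to the group Lasso or the trace norm under our assumptions. Theorem~\ref{thm:asym} identifies the regularizers to which the asymptotic conclusions of \cite{xie} extend.

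\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
\hline
\textbf{Regularizer} & Upper bound & Lower bound\\
\hline\hline
none & $(s/C)^{2/3}$ & same, for constant learning rates\\
polyhedral or entrywise & $(s/C)^{2/3}$ & same, for the $\ell_1$ norm\\
columns in the unit ball & $(s/C)^{1/2}$ & ---\\
group Lasso & $(s/C)^{4/9}$ & same\\
group $\ell_r$ norm, $1<r\le2$ & $(s/C)^{2r/(3r+3)}$ & same\\
trace norm & $(s/C)^{1/3}$ & $(s/C)^{4/9}$\\
Lipschitz on its domain & $(s/C)^{1/3}$ & same\\
\hline
\end{tabular}
\caption{Order in $s/C$ of the staleness term of proximal SFB.}
\label{tab}
\end{table}

\section{Regularized Matrix-Parametrized Models}

We study the problem
\[
\textbf{(P)}\qquad \min_{\W\in\RR^{J\times D}}\ \Phi(\W):=F(\W)+h(\W),\qquad F=\sum_{p=1}^P F_p ,
\]
where $F_p$ is the smooth, possibly nonconvex loss on the data of machine $p$, and $h$ is convex. In a matrix-parametrized model, $F_p$ is a sum of terms $f_i(\W\mb a_i)$, each with a rank-one gradient. This structure makes messages short, but our upper bounds do not need it. We write $\|\cdot\|$ for the Euclidean (Frobenius) norm and $\prox_{\eta h}(\mb X)=\arg\min_{\W}\{h(\W)+\|\W-\mb X\|^2/(2\eta)\}$.

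\medskip\noindent\textbf{Regularizers:} We call $h$ \emph{polyhedral} if it is a maximum of finitely many affine functions plus the indicator of a polyhedron. Examples are the $\ell_1$ norm, total variation and nonnegativity constraints. We call $h$ \emph{entrywise} if it is a sum of convex functions of single entries. A \emph{group $\ell_r$ norm} with weight $\lambda>0$ is $\lambda$ times the sum of the $\ell_r$ norms of disjoint groups of entries; $r=2$ gives the group Lasso. In \emph{sparse coding}, $h$ is the indicator of the matrices whose $D$ columns lie in the unit ball.

\medskip\noindent\textbf{Stationarity:} With $L$ the smoothness constant below, we measure progress by the gradient mapping
\[
\Gm(\W)=L\big(\W-\prox_{h/L}(\W-\nabla F(\W)/L)\big).
\]
It vanishes exactly at the stationary points of \textbf{(P)}, and it equals $\nabla F(\W)$ when $h\equiv0$.

\section{Proximal Sufficient Factor Broadcasting}

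All machines start at $\W^0$. In iteration $c=0,1,\dots$, machine $p$ computes a stochastic gradient $\mb g_p^c$ of $F_p$ at its copy $\W_p^c$ and broadcasts the factors of the update $\mb U_p^c=-\eta_c\mb g_p^c$. It adds to its copy all updates that have newly become available, and then applies the proximal operator.

\medskip\noindent\textbf{Bounded staleness:} Let $\tau_p^q(c)$ be the index of the last update of machine $q$ that has entered $\W_p^c$. It is nondecreasing in $c$, with $\tau_p^q(0)=-1$. The stale synchronous model \cite{ho,xie} requires $c-1-s\le\tau_p^q(c)\le c-1$. The algorithm is
\begin{equation}\label{eq:local}
\W_p^{c+1}=\prox_{\eta_ch}\big(\W_p^c+\Y_p^{c+1}-\Y_p^c\big),\qquad
\Y_p^c=\sum_{q=1}^P\sum_{t=0}^{\tau_p^q(c)}\mb U_q^t .
\end{equation}
For $h\equiv0$ this reads $\W_p^c=\W^0+\Y_p^c$, the rule analyzed in \cite{xie}. The delays may depend on the past of the run.

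\section{Staleness Cost and Theory}

\noindent\textbf{Convergence Analysis:} Let $\mathcal F_c$ be generated by the gradients of iterations before $c$ and by all $\tau_p^q(t)$ with $t\le c$. We use the following conditions, with constants $\Delta,L,G>0$ and $\sigma\ge0$.

\begin{assum}\label{ass}
(1) $h$ is proper, closed and convex, and $\Phi(\W^0)-\inf\Phi\le\Delta$. (2) $\nabla F_p$ is $L_p$-Lipschitz, and $\sum_pL_p\le L$. (3) Given $\mathcal F_c$, the gradients $\mb g_1^c,\dots,\mb g_P^c$ are independent, with means $\nabla F_p(\W_p^c)$ and variances at most $\sigma^2$. (4) Almost surely, $\sum_p\|\mb g_p^c\|\le G$ for all $c$.
\end{assum}

In \cite{xie} the iterates are assumed bounded and there are finitely many continuously differentiable sample losses, which implies (4). We compare the copies with the auxiliary sequence that receives the same updates without delay:
\begin{equation}\label{eq:aux}
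\W^{c+1}=\prox_{\eta_ch}\big(\W^c+\Y^{c+1}-\Y^c\big),\qquad \Y^c=\sum_{q=1}^P\sum_{t=0}^{c-1}\mb U_q^t .
\end{equation}

\begin{thm}\label{thm:upper}
Let Assumption~\ref{ass} hold, let $1\le s\le C$, and put $N=C/s$. With the constant learning rate
\[
\eta=\min\Big\{\frac1{2L},\ \Big(\frac{\Delta}{LP\sigma^2C}\Big)^{1/2},\ \Big(\frac{\Delta}{\kappa^2L^2s^2G^2C}\Big)^{1/3}\Big\},
\]
where a zero denominator gives $+\infty$, proximal SFB satisfies
\begin{equation}\label{eq:main}
\frac1C\sum_{c=0}^{C-1}\EE\max_p\|\Gm(\W_p^c)\|^2\le
36\,\frac{L\Delta}{C}+36\sqrt{\frac{L\Delta P\sigma^2}{C}}+54\Big(\frac{\kappa L\Delta G}{N}\Big)^{2/3}
\end{equation}
for the following values of $\kappa$.
\begin{itemize}[leftmargin=2em,itemsep=1pt]
\item[(a)] If $h\equiv0$, then $\kappa=1$. If $h$ is entrywise, then $\kappa=1+\sqrt{JD}$. If $h$ is polyhedral, then $\kappa$ is a constant that depends only on $h$.
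\item[(b)] If $h$ is a group $\ell_r$ norm, $1<r\le2$, with weight $\lambda$ and $m$ groups of size at most $b$, then $\kappa=1+\sqrt m\,\big(1+2(4\lambda\sqrt b\,N/G)^{1/(r+1)}\big)$.
\item[(c)] If $h$ is $H$-Lipschitz on its domain, then $\kappa=1+2\sqrt{(1+H/G)N}$. For every $h$, one may take $\kappa=1+\sqrt C$.
\item[(d)] For the sparse coding constraint, one may take $\kappa=0$ after replacing $P\sigma^2$ by $P\sigma^2+24DLsG$, both in $\eta$ and in \eqref{eq:main}.
\end{itemize}
\end{thm}

The updates in transit have total size at most $\eta sG$, and $\kappa$ bounds the factor by which the proximal steps amplify this discrepancy. In case (a), staleness drops out of the leading term as $C$ grows, provided that $\sigma>0$. The bound holds for the worst machine at each iteration. For $h\equiv0$, the same proof bounds the quantity $\|\sum_p\nabla F_p(\W_p^c)\|^2$ used in \cite{xie}.

\medskip\noindent\textbf{Lower Bounds:} The amplification does occur, even with convex losses and exact gradients.

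\begin{thm}\label{thm:lower}
Let $P\ge3$, $1\le s\le C$ and $\Delta,L,G>0$. Put $N=C/s$ and $\lambda=G/16$. In each case below, there are convex losses on $\RR^5$ that satisfy Assumption~\ref{ass} with $\sigma=0$ and have the following property. For every deterministic sequence of positive learning rates, there are deterministic delays with staleness at most $s$ such that
\[
\|\Gm(\W)\|^2\ \ge\ \frac12\min\Big\{\frac{G^2}{256},\ \frac{L\Delta}{6},\ \Big(\frac{L\Delta G}{1920\,\Lambda}\Big)^{2/3}\Big\}
\]
for every $c\le C$ and every convex combination $\W$ of $\W_1^c,\dots,\W_P^c$.
\begin{itemize}[leftmargin=2em,itemsep=1pt]
\item[(a)] $h=\frac{\lambda}{\sqrt2}\|\cdot\|_1$ and $\Lambda=N$. For constant learning rates, the same holds with $h\equiv0$.
\item[(b)] $h$ is the group $\ell_r$ norm, $1<r\le2$, with weight $\lambda$ and groups of sizes $2,2,1$, and $\Lambda=\frac{2r}{r-1}N^{r/(r+1)}$. The bound for $r=2$ also holds for $\lambda$ times the trace norm on $\RR^{5\times3}$.
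\item[(c)] $h$ is a $G$-Lipschitz norm that depends on $N$, and $\Lambda=\sqrt N$.
\end{itemize}
\end{thm}

In each case $\Lambda$ equals $N/\kappa$ up to a constant factor, which depends on $r$ in (b). The trace norm is the one exception. Suppose that $\sigma=0$ and that the last term of \eqref{eq:main} is at most $\min\{G^2,L\Delta\}$. That term then dominates \eqref{eq:main}, so the two theorems determine the worst-case error of optimally tuned SFB jointly in $L,\Delta,G,s$ and $C$. Selecting the best iteration or averaging the copies does not help. Letting $r\downarrow1$ shows that no exponent above $1/3$ is valid for all norms, even if the norm is fixed before $C$.

The construction works like a ratchet. Delayed messages move one coordinate of a copy back and forth, and the proximal operator converts part of each swing into an increase of a second coordinate. The only machine whose loss would oppose this increase does not experience the swings, so it never sends a correction.

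\medskip\noindent\textbf{Asymptotic Agreement:} Theorem~\ref{thm:upper} tunes the learning rate to $C$, whereas \cite{xie} uses one decreasing sequence. We now determine when the latter works. The \emph{lineality space} $\mathcal L$ of $h$ consists of the directions $\mb u$ for which there is a number $a$ with $h(\W+t\mb u)=h(\W)+ta$ for all $\W$ and $t$. We call $h$ \emph{strictly convex modulo lines} if every segment in $\dom h$ on which $h$ is affine has its direction in $\mathcal L$. This includes $h\equiv0$ and every strictly convex $h$. It excludes all norms and the sparse coding constraint.

\begin{thm}\label{thm:asym}
Let $P\ge2$ and $s\ge1$, and let $h$ be a finite convex function plus the indicator of a nonempty closed convex set.
\begin{itemize}[leftmargin=2em,itemsep=1pt]
\item[(a)] Suppose that $h$ is strictly convex modulo lines. Let Assumption~\ref{ass} hold, let $\|\W_p^c\|\le B$ almost surely for all $p,c$, and let $\eta_c^{-1}=\eta_0^{-1}+\sqrt c$ with $\eta_0\le1/(2L)$. Then $\liminf_c\EE\max_p\|\Gm(\W_p^c)\|^2=0$. Almost surely, $\max_p\|\W_p^c-\W^c\|\to0$, and all these sequences converge to one stationary point along a common subsequence. If $h\equiv0$ or $h$ is strongly convex, then also $\min_{c\le C}\EE\max_p\|\Gm(\W_p^c)\|^2=O(1/\sqrt C)$, with a constant that depends on the problem, $s$ and $\eta_0$.
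\item[(b)] Otherwise, for every $L>0$ and every deterministic sequence of positive learning rates, there is a run with convex losses, exact gradients and bounded iterates that satisfies Assumption~\ref{ass} and behaves as follows. Only one message is late, by one iteration. For all $c$, $\W_1^c=\W^c$ is the unique stationary point. Yet $\inf_{c\ge2}\|\W_2^c-\W^c\|>0$.
\end{itemize}
\end{thm}

The learning rate of \cite{xie} has the form in (a). Thus adding any positive multiple of $\|\W\|^2$ to such an $h$ restores the conclusions of that paper, with no logarithm in the rate.

\section{Related Works and Discussion}\label{sec:related}

For smooth problems, the theory of delayed SGD has advanced considerably since \cite{xie}. Sharp rates for a single shared parameter are given in \cite{stich,koloskova}. Elastic consistency \cite{nadiradze} covers broadcast updates and inconsistent copies. For a common data distribution, it already confines staleness to a lower-order term. Our upper bound for $h\equiv0$ is therefore of a known form, and our contribution lies in the regularized case and in the lower bounds. A later version of SFB adds partial broadcasting \cite{xie16}, which we do not consider.

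For composite problems, the closest results are \cite{xu} and \cite{zhou}. In \cite{xu}, a master performs all proximal steps, and the rate is $O(1/\sqrt C+s^2/C)$. In \cite{zhou}, each block of parameters has one owner, who performs the proximal steps on that block. Decentralized proximal methods such as \cite{wu} average the parameters of neighbors. Each of these designs keeps the copies together by a mechanism that \eqref{eq:local} lacks, and Theorem~\ref{thm:lower} shows that the rate of \cite{xu} is false for \eqref{eq:local}.

Our proofs borrow from two sources. Lemma~\ref{lem:descent} is the Moreau envelope argument of Davis and Drusvyatskiy \cite{davis} with a bias term added. Lemma~\ref{lem:drift} is related to the continuity of the Skorokhod map, or play operator, which is the case of an indicator $h$. Its part (c) is a discrete form of Tanaka's estimate \cite{tanaka}. Lipschitz continuity for polyhedra is proved in \cite{dupuis,krejcivlad}, and our potential function is adapted from the treatment of the polyhedral play operator in \cite{krejci}. Uniformly strictly convex sets are studied in \cite{vladimirov}. For subgradient flows, sensitivity to cumulative perturbations is bounded for piecewise linear potentials \cite{stg} and can be unbounded for other convex potentials \cite{sg}. To our knowledge, the convergence rates of \eqref{eq:local} for $h\not\equiv0$, the exact exponents for $\ell_r$ norms, the lower bounds for arbitrary learning rates, and the characterization in Theorem~\ref{thm:asym} are new.

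The lower bounds concern the rule \eqref{eq:local}, which uses updates on arrival. A machine could instead buffer the factors and perform step $t$ of \eqref{eq:aux} only when it holds all $P$ updates of iteration $t$. This is a delayed method with one trajectory, as in \cite{xu}. If $h$ is $H$-Lipschitz on its domain, each copy then stays within $\eta s(G+H)$ of $\W^c$, and Lemma~\ref{lem:descent} gives \eqref{eq:main} with $\kappa=1+H/G$. So buffering strictly improves the worst-case rate for the group Lasso and the trace norm.

Some questions remain. The exponent for the trace norm lies in $[1/3,4/9]$, and we have no lower bound for the sparse coding constraint. We do not claim that the dependence of $\kappa$ on the dimension is optimal, nor the dependence on $s$ when $h$ is not Lipschitz on its domain.

\appendix
\section{Proofs of Convergence and Lower Bounds}

We use the following standard facts. The relation $\W=\prox_{\eta h}(\mb X)$ is equivalent to $\mb X-\W\in\eta\,\partial h(\W)$. The subdifferential $\partial h$ is monotone. The map $\prox_{\eta h}$ is firmly nonexpansive, so both it and $\mathrm{Id}-\prox_{\eta h}$ are $1$-Lipschitz. We write $\Pi_{\mathcal M}$ for the orthogonal projection onto a subspace $\mathcal M$, and
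\[
\delta_c=\max_p\|\W_p^c-\W^c\| .
\]

\subsection*{Proof of Theorem \ref{thm:upper}:}

\begin{lem}\label{lem:descent}
Under Assumption~\ref{ass}, if the learning rates are deterministic and at most $1/(2L)$, then for $c_0\le c_1$,
\[
\sum_{c=c_0}^{c_1}\eta_c\,\EE\max_p\|\Gm(\W_p^c)\|^2\le
18\Big(\Delta+L\,\EE\|\W^{c_0}-\W^0\|^2+\sum_{c=c_0}^{c_1}\big(\eta_c^2LP\sigma^2+2\eta_cL^2\,\EE\delta_c^2\big)\Big).
\]
\end{lem}

\begin{proof}
Let $\Theta(\W)=\min_{\mb X}\{\Phi(\mb X)+L\|\mb X-\W\|^2\}$. The minimized function is strongly convex, and
\begin{equation}\label{eq:theta}
\inf\Phi\le\Theta(\W)\le\Phi(\W^0)+L\|\W-\W^0\|^2 .
\end{equation}
Let $\hat\W$ be the minimizer for $\W=\W^c$, and put $\varrho_c=\|\W^c-\hat\W\|$. The optimality condition gives, for every $\eta>0$,
\[
\hat\W=\prox_{\eta h}(\mb X_\eta),\qquad \mb X_\eta=\hat\W+2\eta L(\W^c-\hat\W)-\eta\nabla F(\hat\W).
\]
Since $\nabla F$ is $L$-Lipschitz,
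\begin{equation}\label{eq:args}
\|\W^c-\eta\nabla F(\W^c)-\mb X_\eta\|\le(|1-2\eta L|+\eta L)\varrho_c .
\end{equation}
Taking $\eta=1/L$ shows that $\|\Gm(\W^c)\|\le3L\varrho_c$. The map $\Gm$ is $3L$-Lipschitz, so
\begin{equation}\label{eq:gm}
\max_p\|\Gm(\W_p^c)\|^2\le18L^2(\varrho_c^2+\delta_c^2).
\end{equation}
Given $\mathcal F_c$, the sum $\sum_p\mb g_p^c$ has variance at most $P\sigma^2$, and its mean is within $L\delta_c$ of $\nabla F(\W^c)$. By \eqref{eq:args} with $\eta=\eta_c$ and convexity of the square,
\begin{align*}
\EE\big[\|\W^{c+1}-\hat\W\|^2\mid\mathcal F_c\big]
&\le\big((1-\eta_cL)\varrho_c+\eta_cL\delta_c\big)^2+\eta_c^2P\sigma^2\\
&\le(1-\eta_cL)\varrho_c^2+\eta_cL\delta_c^2+\eta_c^2P\sigma^2 .
\end{align*}
Using $\hat\W$ as a candidate in the definition of $\Theta(\W^{c+1})$, we obtain
\[
\EE[\Theta(\W^{c+1})\mid\mathcal F_c]\le\Theta(\W^c)-\eta_cL^2\varrho_c^2+\eta_cL^2\delta_c^2+\eta_c^2LP\sigma^2 .
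\]
Take expectations, sum over $c$, and apply \eqref{eq:theta} and \eqref{eq:gm}.
\end{proof}

Next we bound $\delta_c$ on every sample path. Fix a machine $p$ and set
\[
\dd^c=\W_p^c-\W^c,\qquad \ee^c=\Y_p^c-\Y^c,\qquad \zz^c=\dd^c-\ee^c .
\]
Here $\ee^c$ comes from the updates in transit, and $\zz^c$ is the discrepancy created by the proximal steps. We have $\zz^0=0$ and
\begin{equation}\label{eq:e}
\|\ee^c\|\le G\sum_{t=\max\{0,c-s\}}^{c-1}\eta_t .
\end{equation}
By \eqref{eq:local}, $\W_p^{c+1}=\W_p^c+\Y_p^{c+1}-\Y_p^c-\eta_c\V_p^c$ for some $\V_p^c\in\partial h(\W_p^{c+1})$. Define $\V^c\in\partial h(\W^{c+1})$ in the same way from \eqref{eq:aux}, and let $\Gamma^c=\V_p^c-\V^c$. Then $\zz^{c+1}=\zz^c-\eta_c\Gamma^c$, and hence
\begin{align}
\|\zz^{c+1}\|^2-\|\zz^c\|^2&=2\eta_c\langle\Gamma^c,\ee^{c+1}-\dd^{c+1}\rangle-\eta_c^2\|\Gamma^c\|^2\label{eq:id}\\
&\le\|\ee^{c+1}\|^2-2\eta_c\langle\Gamma^c,\dd^{c+1}\rangle .\label{eq:id2}
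\end{align}
Monotonicity gives $\langle\Gamma^c,\dd^{c+1}\rangle\ge0$. If $h$ is a sum over disjoint groups of entries, these relations also hold in each group.

\begin{lem}\label{lem:drift}
Let $\eta_c\equiv\eta>0$ and $\bar e=\eta sG$. For $c\le C$, we have $\delta_c\le\kappa\bar e$ in cases (a)--(c) of Theorem~\ref{thm:upper}, and $\delta_c^2\le12D\bar e$ in case (d).
\end{lem}

\begin{proof}
By \eqref{eq:e}, $\|\ee^c\|\le\bar e$. In cases (a)--(c) it therefore suffices to show $\|\zz^c\|\le(\kappa-1)\bar e$. Note that $\eta C=\bar eN/G$.

\emph{Case (a).} If $h\equiv0$, then $\zz^c=0$. In general, the arguments of the proximal operator in \eqref{eq:local} and \eqref{eq:aux} differ by $\zz^c+\ee^{c+1}$. A scalar proximal operator is nondecreasing and $1$-Lipschitz. So for entrywise $h$, each entry of $\zz^{c+1}$ lies between the corresponding entries of $\zz^c$ and $-\ee^{c+1}$. By induction, every entry has absolute value at most $\bar e$.

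Now let $h(\W)=\max_i(\langle\mb A_i,\W\rangle+a_i)$ on the polyhedron $\{\W:\langle\mb B_j,\W\rangle\le b_j\text{ for all }j\}$, and $h=\infty$ outside it. Partition the polyhedron into the finitely many convex sets $Q_I$ on which the set $I$ of active pieces and constraints is constant. On $Q_I$ the subdifferential is a fixed convex set $K_I$, namely the convex hull of the active $\mb A_i$ plus the cone of the active $\mb B_j$. Let $\mathcal N_I$ be spanned by the differences of active $\mb A_i$ and by the active $\mb B_j$. Then $K_I-K_I\subseteq\mathcal N_I$ and $Q_I-Q_I\subseteq\mathcal N_I^\perp$.

The convex sets $Q_I+\eta K_I$ are the preimages of the $Q_I$ under $\prox_{\eta h}$, so they partition the space. On the set with index $I$, the map $\prox_{\eta h}$ is affine with linear part $\mathrm{Id}-\Pi_{\mathcal N_I}$. The partition cuts the segment between the two arguments into finitely many intervals. By continuity of $\prox_{\eta h}$, the difference $\dd^{c+1}$ is a convex combination of the vectors $(\mathrm{Id}-\Pi_{\mathcal N_I})(\zz^c+\ee^{c+1})$. Thus $\zz^{c+1}$ is a convex combination of the points
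\[
\zz_I=\zz^c-\Pi_{\mathcal N_I}(\zz^c+\ee^{c+1}).
\]

Let $\mathfrak S$ be the finite family of all sums of the subspaces $\mathcal N_I$, including $\{0\}$. There is $\gamma>0$ such that
\[
\|\Pi_{\mathcal M+\mathcal N}\zz\|^2\le\gamma\big(\|\Pi_{\mathcal M}\zz\|^2+\|\Pi_{\mathcal N}\zz\|^2\big)\qquad\text{for all }\mathcal M,\mathcal N\in\mathfrak S\text{ and all }\zz,
\]
because the bracket is a positive definite quadratic form on $\mathcal M+\mathcal N$. Set $\rho_0=0$ and $\rho_{k+1}=\rho_k+\gamma(\rho_k+1)+1$, and define the convex function
\[
\Psi(\zz)=\max_{\mathcal M\in\mathfrak S}\big\{\operatorname{dist}(\zz,\mathcal M)^2+\rho_{\dim\mathcal M}\,\bar e^2\big\}.
\]
Let $\mathcal M$, of dimension $k$, attain the maximum at $\zz_I$. Comparison with $\{0\}$ gives $\|\Pi_{\mathcal M}\zz_I\|^2\le\rho_k\bar e^2$. Also $\|\Pi_{\mathcal N_I}\zz_I\|=\|\Pi_{\mathcal N_I}\ee^{c+1}\|\le\bar e$. If $\mathcal N_I\not\subseteq\mathcal M$, the term for $\mathcal M+\mathcal N_I$ would exceed the term for $\mathcal M$ by at least
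\[
(\rho_{k+1}-\rho_k)\bar e^2-\gamma(\rho_k+1)\bar e^2>0 .
\]
Hence $\mathcal N_I\subseteq\mathcal M$. Then $\zz_I-\zz^c\in\mathcal M$, and so $\Psi(\zz_I)\le\Psi(\zz^c)$. By convexity, $\Psi(\zz^{c+1})\le\Psi(\zz^c)$. It follows that $\|\zz^c\|^2\le\Psi(0)\le\rho_{JD}\bar e^2$, and $\kappa=1+\sqrt{\rho_{JD}}$ works.

\emph{Case (b).} We work within one group. Let $r'=r/(r-1)\ge2$. Let $\mb x,\mb x'$ be the parts of $\W_p^{c+1},\W^{c+1}$ in the group, and abbreviate $\dd=\mb x-\mb x'$ and $\ee=\ee^{c+1}$. We have $\Gamma^c=\lambda(\mb u-\mb u')$, where $\mb u,\mb u'$ lie in the unit $\ell_{r'}$ ball, $\langle\mb u,\mb x\rangle=\|\mb x\|_r$ and $\langle\mb u',\mb x'\rangle=\|\mb x'\|_r$. Put $t=\|\mb u-\mb u'\|_{r'}/2$. Clarkson's inequality \cite{clarkson} states that
\[
\big\|\tfrac{\mb u+\mb u'}2\big\|_{r'}^{r'}+\big\|\tfrac{\mb u-\mb u'}2\big\|_{r'}^{r'}\le\tfrac12\big(\|\mb u\|_{r'}^{r'}+\|\mb u'\|_{r'}^{r'}\big).
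\]
It gives $2-\|\mb u+\mb u'\|_{r'}\ge2t^{r'}/r'$. Therefore
\[
\langle\mb u-\mb u',\dd\rangle=2\|\mb x\|_r+2\|\mb x'\|_r-\langle\mb u+\mb u',\mb x+\mb x'\rangle
\ge\frac{2t^{r'}}{r'}\big(\|\mb x\|_r+\|\mb x'\|_r\big)\ge\frac{2t^{r'}}{r'}\|\dd\|_r .
\]
For $\dd\ne0$, Young's inequality yields
\[
\langle\mb u-\mb u',\ee-\dd\rangle\le2t\|\ee\|_r-\frac{2t^{r'}}{r'}\|\dd\|_r\le2\|\ee\|_r^r\,\|\dd\|_r^{1-r}.
\]
Let $k=(4\lambda\sqrt b\,N/G)^{1/(r+1)}$. If $\|\zz^{c+1}\|>(k+1)\bar e$, then $\|\dd\|_r\ge\|\dd\|>k\bar e$. Since $\|\ee\|_r^r\le\sqrt b\,\bar e^r$, identity \eqref{eq:id} then gives
\[
\|\zz^{c+1}\|^2-\|\zz^c\|^2\le4\eta\lambda\sqrt b\,\bar e\,k^{1-r}=k^2\bar e^2/C .
\]
By induction, $\|\zz^c\|^2\le(k+1)^2\bar e^2+ck^2\bar e^2/C\le(2k+1)^2\bar e^2$. Sum this over the $m$ groups.

\emph{Case (c).} For every $h$, \eqref{eq:id2} gives $\|\zz^c\|^2\le C\bar e^2$. Now let $h$ be $H$-Lipschitz on its domain. For $\W\in\dom h$ and $\mb X=\prox_{\eta h}(\W)$, the subgradient inequality gives $\|\W-\mb X\|^2/\eta\le h(\W)-h(\mb X)$, so $\|\W-\mb X\|\le\eta H$. As $\mathrm{Id}-\prox_{\eta h}$ is $1$-Lipschitz,
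\[
\eta\|\V_p^c\|\le\|\Y_p^{c+1}-\Y_p^c\|+\eta H .
\]
Each update is added at most once, so $\sum_{c<C}\eta\|\V_p^c\|\le\eta C(G+H)$. The same holds for $\V^c$. By \eqref{eq:id} and monotonicity,
\[
\|\zz^c\|^2\le2\bar e\sum_{t<C}\eta\|\Gamma^t\|\le4\bar e\,\eta C(G+H)=4(1+H/G)N\bar e^2 .
\]

\emph{Case (d).} We work within one column. If $\mb x,\mb x'$ lie in the unit ball and $\mb v$ is an outer normal at $\mb x$, then $\langle\mb v,\mb x-\mb x'\rangle\ge\|\mb v\|\|\mb x-\mb x'\|^2/2$. Applying this at both points gives $\langle\Gamma^c,\dd^{c+1}\rangle\ge\|\Gamma^c\|\|\dd^{c+1}\|^2/2$. By \eqref{eq:id}, $\|\zz^{c+1}\|>\|\zz^c\|$ is possible only if $\|\dd^{c+1}\|^2<2\bar e$. Hence $\|\zz^c\|\le\sqrt{2\bar e}+\bar e$ for all $c$, and
\[
\|\dd^c\|\le\min\{2,\sqrt{2\bar e}+2\bar e\}\le(2+\sqrt2)\sqrt{\bar e}.
\]
Square this and sum over the $D$ columns.
\end{proof}

In cases (a)--(c), the two lemmas bound the left side of \eqref{eq:main} by
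\[
18\Big(\frac{\Delta}{\eta C}+\eta LP\sigma^2+2\kappa^2L^2\eta^2s^2G^2\Big).
\]
In case (d), the last summand is replaced by $\eta L\cdot24DLsG$. Substituting $\eta$, and bounding $1/\eta$ by the sum of the reciprocals of its three candidates, proves Theorem~\ref{thm:upper}. \qed

\subsection*{Proof of Theorem \ref{thm:lower}:}

Define
\[
\varepsilon=\min\Big\{\lambda,\sqrt{\frac{L\Delta}6},\Big(\frac{L\Delta G}{1920\Lambda}\Big)^{1/3}\Big\},\qquad
\bar y=\frac{6\varepsilon}L,\qquad A=\frac{10\Lambda\bar y}{\lambda}.
\]
We must show $\|\Gm(\W)\|\ge\varepsilon/\sqrt2$. The trace norm and $h\equiv0$ are treated at the end.

\medskip\noindent\emph{The regularizer.} Use coordinates $(x_1,y_1,x_2,y_2,w)$, and let $h=h_0(x_1,y_1)+h_0(x_2,y_2)+\omega|w|$. The table defines $h_0$, $\omega$ and two further numbers $\theta\le1$ and $\beta$. Again $r'=r/(r-1)$.
\[
\begin{array}{c|c|c|c|c}
 & h_0(x,y) & \omega & \theta & \beta\\\hline
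\text{(a)} & \lambda\max\{|x|,|y|\} & \lambda/\sqrt2 & 1 & \lambda\\
\text{(b)} & \lambda(|x|^r+|y|^r)^{1/r} & \lambda & N^{-1/(r+1)} & \lambda\theta^r/(2r')\\
\text{(c)} & \lambda\max\{|x|,\theta|y|\} & \lambda & N^{-1/2} & \lambda\theta
\end{array}
\]
In (a), rotating both planes by $45^\circ$ turns $h$ into $\frac{\lambda}{\sqrt2}\|\cdot\|_1$, and the algorithm commutes with rotations. In all cases $\Lambda=\max\{\lambda/\beta,N\theta\}$.

Let $\nu=h_0(0,1)\le\lambda$ and $\chi(x,y)=h_0(x,y)-\nu y$. This convex function has three properties:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\chi\ge0=\chi(0,0)$, and $\chi(x,y)\ge\lambda(|x|-y)$ for $y\ge0$;
\item every subgradient $(v_1,v_2)$ of $\chi$ has $|v_1|\le\lambda$ and $v_2\le0$;
\item at points with $0\le y\le\bar y$ and $|x|>\theta\bar y$, we have $v_2\le-\beta$.
\end{enumerate}
The first two hold because $h_0$ is a norm with $h_0(1,0)=\lambda$ and $h_0\ge\max\{\lambda|x|,\nu|y|\}$. For (iii) in cases (a) and (c), $h_0$ equals $\lambda|x|$ near such a point, so $v_2=-\nu=-\beta$. In case (b), put $\pi=|x|^r/(|x|^r+y^r)\ge\theta^r/2$. Then $v_2=\lambda((1-\pi)^{1/r'}-1)\le-\lambda\pi/r'\le-\beta$.

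\medskip\noindent\emph{The losses.} Let $\phi$ be the convex function with $\phi(0)=0$ and $\phi'(y)=\min\{\varepsilon,L\max\{y,0\}/3\}$. Note that $\phi'(y)=\varepsilon$ for $y\ge\bar y/2$. Put $w_*=\varepsilon A+\bar y/2$, $\W^0=0$, and
\[
F_i=4\lambda x_i+\phi(y_i)\quad(i=1,2),\qquad
F_3=\phi(w_*-w)-\omega w-\sum_{i=1}^2(4\lambda x_i+\nu y_i).
\]
Let $F_p=0$ for $p>3$. The three nonzero losses are convex and $L/3$-smooth. Their gradient norms, at any points, sum to at most $(2\sqrt{17}+\sqrt{38})\lambda\le G$. Moreover,
\[
\Phi=\sum_{i=1}^2\big(\chi(x_i,y_i)+\phi(y_i)\big)+\phi(w_*-w)+\omega(|w|-w)\ge0,
\]
and $\Phi(0)\le\varepsilon w_*=960\Lambda\varepsilon^3/(LG)+3\varepsilon^2/L\le\Delta$. So Assumption~\ref{ass} holds.

\medskip\noindent\emph{Early iterations.} Every machine will see its own updates, and those of machines $3,\dots,P$, without delay. Let $A_c=\sum_{t<c}\eta_t$. By induction, as long as $A_c\le A$, all copies have $w=\varepsilon A_c$. The $w$-component of $\Gm$ at such a point is $-\varepsilon$. If $A_C\le A$, we are done. Otherwise let $c_*\le C$ be the first index with $A_{c_*}>A$. It remains to treat $c\ge c_*$.

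\medskip\noindent\emph{The delays.} Machines 1 and 2 will withhold their updates from all other machines at the same times. For $i\in\{1,2\}$, only machines $i$ and $3$ update the pair $(x_i,y_i)$. Machine $i$ sees both without delay, and $\prox_{\eta h_0}(0,\eta\nu)=\prox_{\eta\chi}(0,0)=(0,0)$. So its own copy of this pair stays at the origin, and its gradient is always $4\lambda$ in coordinate $x_i$ and zero elsewhere. On every other machine the pair follows the same sequence, which does not depend on $i$:
\[
(x^{c+1},y^{c+1})=\prox_{\eta_c\chi}\big(x^c+4\lambda(R_{c+1}-R_c),\ y^c\big).
\]
Here $R_c$ is the sum of the learning rates of the iterations whose updates are still withheld at time $c$. By (ii), $y^c$ is nondecreasing from $y^0=0$.

Since $s+1\ge2$, some residue class modulo $s+1$ carries at most half of the sum $A_{c_*}$. At the end of each iteration in this class, deliver all updates. The other iterations below $c_*$ form at most $C/(s+1)+2\le3N$ runs of at most $s$ consecutive iterations. Their learning rates sum to at least $A/2$. Nothing is withheld at the start of a run. In each run there are two admissible options: withhold all updates of machines 1 and 2 during the run, or withhold none. Going through the runs in order, choose an option that gives the larger $y$ at the end of the run. From iteration $c_*$ on, deliver everything.

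We claim that $y^{c_*}\ge\bar y$. Suppose not. Then in every run, both options keep $y$ in $[0,\bar y]$. Consider a run $\{t_1,\dots,t_2\}$, and put $\ell_t=\sum_{j=t_1}^t\eta_j$. By (ii), the values of $x^{t+1}$ under the two options differ by at least $4\lambda\ell_t-2\lambda\ell_t=2\lambda\ell_t$. If $\ell_t>\theta\bar y/\lambda$, one of them has absolute value above $\theta\bar y$. By (iii), that option increases $y$ by at least $\beta\eta_t$ in iteration $t$. The learning rates of these iterations sum to at least $\ell_{t_2}-\theta\bar y/\lambda$. The better option therefore gains at least $\frac\beta2(\ell_{t_2}-\theta\bar y/\lambda)$ over the run. Summing over runs,
\[
y^{c_*}\ge\frac\beta2\Big(\frac A2-\frac{3N\theta\bar y}\lambda\Big)=\frac{\beta\bar y}{2\lambda}(5\Lambda-3N\theta)\ge\frac{\beta\Lambda}{\lambda}\,\bar y\ge\bar y,
\]
a contradiction. Hence $y^c\ge\bar y$ for all $c\ge c_*$.

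\medskip\noindent\emph{Late iterations.} Let $\W$ be a convex combination of the copies at a time $c\ge c_*$. Some machine $i\in\{1,2\}$ has weight at most $1/2$. The $i$-th pair $(x,y)$ of $\W$ then has $y\ge\bar y/2$, so $\phi'(y)=\varepsilon$. Let $\xi=(x^+,y^+)=\prox_{\chi/L}(x,y-\varepsilon/L)$. The $i$-th pair of $\Gm(\W)$ is $(0,\varepsilon)+v$ for some $v\in\partial\chi(\xi)$. By (ii), $y^+\ge y-\varepsilon/L>0$. By convexity, $\langle v,\xi\rangle\ge\chi(\xi)$. With (i) and $\varepsilon\le\lambda$, we get
\[
\langle(0,\varepsilon)+v,\xi\rangle\ge\varepsilon y^++\chi(\xi)\ge\varepsilon\max\{y^+,|x^+|\}\ge\varepsilon\|\xi\|/\sqrt2 .
\]
Since $\xi\ne0$, this proves $\|\Gm(\W)\|\ge\varepsilon/\sqrt2$.

\medskip\noindent\emph{The trace norm.} Place the three groups in the three columns of a $5\times3$ matrix, on disjoint rows, and let the losses ignore all other entries. The trace norm of any matrix is at least the sum of the $\ell_2$ norms of these groups, by duality with the spectral norm. So $\Phi\ge0$ still holds. For a matrix supported on the groups, the singular values are the column norms, and the two proximal operators coincide. The iterates and gradient mappings are thus those of case (b) with $r=2$.

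\medskip\noindent\emph{No regularizer.} Take $\Lambda=N$ and $\nu=\omega=0$, and replace $\phi(y_i)$ by $\phi(x_i)$ in $F_i$. The gradient norms sum to at most $(10+\sqrt{33})\lambda\le G$. The other conditions and the early iterations are checked as before. Let the updates of machines 1 and 2 reach the others exactly $s$ iterations late. Machine $i$ keeps $x_i=0$, and all other machines have $x_i=4\lambda\eta\min\{c,s\}$. For $c\le C$ with $\eta c>A$, this is at least $4\lambda\eta c/N\ge\bar y$. Every convex combination then has $x_i\ge\bar y/2$ for some $i$, and there $\partial F/\partial x_i=\varepsilon$. \qed

\subsection*{Proof of Theorem \ref{thm:asym}:}

\emph{Part (a).} Fix $p$, and use the notation of \eqref{eq:e}--\eqref{eq:id2}. By \eqref{eq:e}, $\|\ee^{c+1}\|\le K\eta_c$ for a constant $K$. All subgradients of $h$ have the same projection onto $\mathcal L$. Hence $\Gamma^c$ and $\zz^c$ are orthogonal to $\mathcal L$.

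Fix $\rho>0$. Consider the pairs $(\W,\mb u)$ with $\|\W\|\le B$, $\|\mb u\|=1$, $\operatorname{dist}(\mb u,\mathcal L)\ge1/2$, and $\W,\W-\rho\mb u\in\dom h$. They form a compact set, on which
\[
h(\W)+h(\W-\rho\mb u)-2h(\W-\rho\mb u/2)
\]
is continuous and positive. So it is at least some $\mu_\rho>0$ there.

Suppose that $\|\zz^{c+1}\|\ge2\rho$ and $\|\ee^{c+1}\|\le\rho$. Then $\operatorname{dist}(\dd^{c+1},\mathcal L)\ge\rho\ge\|\Pi_{\mathcal L}\dd^{c+1}\|$. So $\W=\W_p^{c+1}$ and $\mb u=\dd^{c+1}/\|\dd^{c+1}\|$ form one of the pairs above. The function $t\mapsto h(\W-t\mb u)$ is convex on $[0,\|\dd^{c+1}\|]$. Its secant slopes on $[0,\rho/2]$ and $[\rho/2,\rho]$ differ by at least $2\mu_\rho/\rho$. Both lie between the subgradients $-\langle\V_p^c,\mb u\rangle$ and $-\langle\V^c,\mb u\rangle$ at the two endpoints. Hence $\langle\Gamma^c,\dd^{c+1}\rangle\ge2\mu_\rho$.

Once $K\eta_c\le\rho$ and $K^2\eta_c\le\mu_\rho$, inequality \eqref{eq:id2} therefore gives
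\[
\|\zz^{c+1}\|^2\le\max\{4\rho^2,\ \|\zz^c\|^2-\mu_\rho\eta_c\}.
\]
It also gives the deterministic bound $\|\zz^c\|^2\le K^2\sum_{t<c}\eta_t^2$ at every time. Since $\sum_c\eta_c=\infty$, we have $\|\zz^c\|\le2\rho$ after a deterministic time. Thus $\delta_c$ is bounded by a deterministic sequence that tends to zero.

Apply Lemma~\ref{lem:descent} with $c_0=0$, divide by $\sum_{c\le c_1}\eta_c$, and let $c_1\to\infty$. This gives $\liminf_c\EE\max_p\|\Gm(\W_p^c)\|^2=0$. Along a subsequence, the gradient mappings then tend to zero almost surely. The iterates are bounded, $\delta_c\to0$, and $\Gm$ is continuous. So along a further, random subsequence, all the sequences converge to one stationary point.

For the rate, we first show $\delta_c^2=O(\eta_c)$. This is clear if $h\equiv0$. If $h$ is $\mu$-strongly convex, then
\[
\langle\Gamma^c,\dd^{c+1}\rangle\ge\mu\|\dd^{c+1}\|^2\ge\tfrac\mu2\|\zz^{c+1}\|^2-\mu\|\ee^{c+1}\|^2 .
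\]
By \eqref{eq:id2}, $(1+\mu\eta_c)\|\zz^{c+1}\|^2\le\|\zz^c\|^2+K'\eta_c^2$ for a constant $K'$. We have $\eta_c/\eta_{c+1}=1+o(\eta_c)$. So for all large $c$ and every $K''\ge2K'/\mu$, the bound $\|\zz^c\|^2\le K''\eta_c$ passes from $c$ to $c+1$. This proves the claim. Now apply Lemma~\ref{lem:descent} with $c_0=\lceil C/2\rceil$ and $c_1=C$. Since $\|\W^{c_0}-\W^0\|\le2B+\delta_{c_0}$, its right side is $O(1)$. The learning rates in this range have a sum of order $\sqrt C$, and the rate follows.

\medskip\noindent\emph{Part (b).} Let $h$ be affine on a segment in $\dom h$ whose direction is not in $\mathcal L$. Take a subgradient $\V$ of $h$ at its midpoint, and put $\chi=h-\langle\V,\cdot\rangle$. The segment lies in the closed convex set $M=\arg\min\chi$. A closed proper convex function that is constant and finite on one line is constant on every parallel line \cite[Corollary 8.6.1]{rockafellar}. So $M$ does not contain the whole line through the segment. Let $\W^0$ be an endpoint of the intersection of $M$ with this line. Choose $\mb u$ along the line with $\W^0-\mb u\in M$ and $\W^0+\mb u\notin M$. Set
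\[
F_1(\W)=\langle\mb u/\eta_0,\W\rangle+\tfrac L2\|\W-\W^0\|^2,\qquad F_2(\W)=-\langle\mb u/\eta_0+\V,\W\rangle,
\]
and $F_p=0$ for $p>2$. Then $\Phi=\chi+\frac L2\|\cdot-\W^0\|^2$, whose only stationary point is $\W^0$.

Let the first update of machine 1 reach machine 2 one iteration late, and let nothing else be late. By induction, $\W_p^c=\W^c=\W^0$ for all $c$ and all $p\ne2$, and every machine's gradient is constant. Machine 2 has
\[
\W_2^1=\prox_{\eta_0\chi}(\W^0+\mb u),\qquad \W_2^2=\prox_{\eta_1\chi}(\W_2^1-\mb u),\qquad \W_2^{c+1}=\prox_{\eta_c\chi}(\W_2^c)\quad(c\ge2).
\]
The fixed points of each of these proximal operators are exactly the points of $M$. Since $\W^0\in M$ and $\W^0+\mb u\notin M$, firm nonexpansiveness gives $\|\W_2^1-\W^0\|<\|\mb u\|$. Since $\W^0-\mb u\in M$, we have $\|\W_2^c-(\W^0-\mb u)\|\le\|\W_2^1-\W^0\|$ for all $c\ge2$. The iterates are therefore bounded, and
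\[
\|\W_2^c-\W^0\|\ge\|\mb u\|-\|\W_2^1-\W^0\|>0\qquad\text{for all }c\ge2.
\]
This proves part (b). \qed

\end{document}
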